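\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtcolorbox{mainthmbox}{breakable,colback=blue!8,colframe=blue!35!black,boxrule=0.4pt}
\newtcolorbox{definitionbox}{breakable,colback=pink!25,colframe=pink!60!black,boxrule=0.4pt}

\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\Ltok}{L_Z^{\mathrm{tok}}}
\newcommand{\Lsh}{\mathcal L^{\mathrm{sh}}}
\DeclareMathOperator{\head}{head}
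\DeclareMathOperator{\bin}{bin}
\DeclareMathOperator{\Gap}{Gap}

\title{Beyond Effective Context:\\ An All-or-Nothing Law for Tokenization in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A window of tokens covers more text than a window of equally many bytes. This
advantage can be offset by giving the byte-level model a longer window. Does
tokenization have any advantage that a longer window and a larger model cannot
offset?

We answer this question for every greedy tokenizer, for Transformers of constant
depth and polynomial size. The largest advantage in log-loss that the tokenizer
gives, over all stationary sources on an alphabet $\cY$, is either zero or the
full $\log_2|\cY|$ bits per symbol. It is the latter exactly when the transition
monoid of the parser contains a non-solvable group and $\TC\ne\NC$. Under this
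standard conjecture, a binary vocabulary of eight words already has Markov sources
on which a tokenized Transformer has vanishing loss, while bit-level Transformers
of every constant depth and polynomial size do asymptotically no better than a
fair coin. Moreover, on a single ergodic source, the tokenized model obeys a power
scaling law in model size and the untokenized model obeys none. For BPE, a fixed
merge list gives no advantage, whereas a growing one gives a nearly maximal
advantage to a Transformer with one attention layer. In these examples the benefit
of tokenization comes from the computation that places the token boundaries.
\end{abstract}

\section{Introduction}
Most language models read subword tokens. Token-free models read bytes or
characters and rely on the network to recover whatever the tokenizer would have
supplied \citep{xue,clark}. Recent experiments suggest that it often does
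\citep{wang}. Whether it always can is a question about the best loss that each
kind of model is able to reach.

\citet{fesharaki} studied this question for finite-context predictors on Markov
sources. They showed that splitting symbols can raise the optimal loss, and that
a token window does as well as the source window that it spans. Their predictors
are arbitrary functions of the window, and they leave open what a Transformer can
realize. For such predictors the advantage of tokenization ends once the source
window reaches the Markov order. An advantage that lasts beyond that point must
depend on what the model can compute. We therefore ask:

\begin{center}
\textbf{What can a tokenizer give a Transformer that more context, width and layers cannot?}
\end{center}

A greedy parser carries a small state from left to right, namely the position of
its last boundary. For some vocabularies, tracking this state is as hard as
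multiplying permutations. We show that this one property decides the answer, and
that its effect on the loss is as large as possible. Our contributions are as
follows.

\begin{itemize}
\item We prove a \emph{maximal separation}. For every non-solvable vocabulary there
are Markov sources on which a tokenized Transformer has loss $o(1)$, and on which
a source-level Transformer that noticeably beats uniform guessing would imply
$\TC=\NC$. No cryptographic or average-case assumption is used. We prove a similar
result for BPE with a growing merge list.

\item We show, under $\TC\neq\NC$, that tokenization can change a \emph{scaling
law}. On one fixed source, the excess loss decays as a power of model size with
the tokenizer, and at no power rate without it.

\item We prove a matching \emph{removal theorem}. Every solvable vocabulary and
every fixed BPE merge list can be dropped at the cost of a constant number of
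layers and a polynomial increase in size. If $\TC=\NC$, so can every greedy
vocabulary. Hence the classification is complete and the assumption is necessary.
\end{itemize}

\subsection{Related Work}
The closest results on loss are those of \citet{rajaraman}, who show that
tokenization brings unigram models near the entropy rate of a Markov source, and
those of \citet{fesharaki}. Neither gives a lower bound for source-level models
whose window covers the Markov order. Our Theorem~\ref{thm:transfer} is the
predictor transfer of \citet{fesharaki}, extended to vocabularies that are not
prefix-closed and supplied with a depth bound. In the other direction we use the
summation over covering token sequences of \citet{phan} and \citet{vieira}.

A second line relates Transformers to threshold circuits \citep{merrill,li}.
\citet{liu} showed that solvability governs which automata a shallow Transformer
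can simulate, building on \citet{barrington} and \citet{bt}. Finite-state
descriptions of tokenizers appear in \citet{song} and \citet{cognetta}.
\citet{bechler} use $\TC\ne\NC$ to separate spectral, random-walk and adjacency
encodings of graphs. These lower bounds concern worst-case decision problems. A
bound on loss needs more: the hardness must hold on average, and it must affect
most of the symbols of the text. We know of no earlier lasting separation in loss
between tokenized and token-free Transformers.

That preprocessing can help a computationally bounded observer is emphasized by
\citet{xu}. Our reductions use two known ideas: the randomization of group
products \citep{kilian}, and the encoding of a branching program by the rank of a
matrix \citep{ik}. \citet{dvv} used such encodings to base cryptography against
shallow circuits on worst-case assumptions. Our eight-word vocabulary is adapted
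from the internal transformation of bifix codes \citep{bpr}.

\section{Background}
Sources $\{Y_i\}$ are stationary processes on a finite alphabet
$\cY\supseteq\{0,1\}$. A vocabulary $\cZ$ is a finite set of nonempty strings that
contains $\cY$, and $\ell$ denotes its maximum word length. The \emph{greedy
tokenizer} $\Pi_\cZ$ repeatedly emits the longest word of $\cZ$ that is a prefix
of the remaining text. A \emph{BPE tokenizer} starts from single symbols and goes
through an ordered list of pairs. For each pair it merges the occurrences of that
pair from left to right. Both apply to finite and to one-sided infinite strings.

\subsection{Finite-Context Predictors of Bounded Depth}
A source-level predictor $q$ with window $W$ has loss
$L_Y(q)=\E[-\log q(Y_0\mid Y_{-W}^{-1})]$. Let $Z_1,Z_2,\dots$ be the parse of
$Y_1Y_2\cdots$. A token-level predictor $\tilde q$ with window $w$ has loss
\[
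\Ltok(\tilde q)=\limsup_{T\to\infty}\frac1T\,
\E\!\!\sum_{\substack{i>w\\ Z_i\text{ starts in }[1,T]}}\!\!
-\log\tilde q(Z_i\mid Z_{i-w}^{i-1}).
\]
Both losses are in bits per source symbol.

A threshold circuit has NOT gates and AND, OR and majority gates of unbounded
fan-in. Its size counts wires, inputs and outputs. A predictor has \emph{depth $D$
and size $S$} if a threshold circuit of at most that depth and size maps its window
to positive integers $\theta_y$, written in binary, and the predicted
probabilities are $\theta_y/\sum_{y'}\theta_{y'}$. A sequence of predictors $(q_n)$
is \emph{shallow} if it has depth $O(1)$ and size $n^{O(1)}$.

The class $\TC$ consists of the problems with threshold circuits of constant depth
and polynomial size. The class $\NC$ consists of those with fan-in-two circuits of
logarithmic depth. Both are non-uniform here, and the inclusion $\TC\subseteq\NC$
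is conjectured to be strict. Iterated sums, iterated products and quotients of
integers are in $\TC$ \citep{hab}, as is any function of $O(\log n)$ bits.
Computing a product of $n$ elements of a fixed finite monoid is in $\NC$. It is in
$\TC$ if all subgroups of the monoid are solvable \citep{bt}. For a non-solvable
group it is $\NC$-complete under constant-depth reductions \citep{barrington}.

\paragraph{Shallow predictors and Transformers.}
Our Transformers have causal softmax attention, ReLU feed-forward layers, residual
connections, learned position embeddings and $O(\log n)$-bit fixed-point numbers.
With constant depth and polynomial width and window, their logits are computable in
$\TC$ \citep{merrill,li}. The converse is folklore. A feed-forward layer writes
each pair (position, symbol) as a one-hot vector, and one uniform attention head
collects these vectors at the last position. ReLU layers then evaluate the circuit,
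since $\mathbf 1[t\ge0]=\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$ for integers $t$.
Passing between logits and integer weights takes a table lookup on leading bits and
adds $O(1/n)$ to the loss. Thus shallow predictors and constant-depth,
polynomial-size Transformers reach the same limiting losses.

\paragraph{Notation.}
Logarithms have base $2$. Groups and monoids act on the right. We write
$\Gamma(\mathbf z)$ for the string spelled by a token sequence $\mathbf z$. ``In
constant depth'' means by threshold circuits of constant depth and polynomial size.

\section{Can Tokenization Give What a Longer Window Cannot?}
\label{sec:separation}
We first describe the greedy parser as an automaton. Its state is a buffer
$s\in\cY^{<\ell}$, initially empty. On reading a symbol it appends the symbol to
the buffer. If the buffer now has length $\ell$, it emits the longest prefix that
lies in $\cZ$ and deletes that prefix. Each string induces a map from states to
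states, and these maps form a finite monoid $M(\cZ)$.

\begin{definitionbox}
\begin{definition}[Solvable vocabulary]
A vocabulary $\cZ$ is \emph{solvable} if every group contained in $M(\cZ)$ is
solvable. The identity of such a group need not be the identity map.
\end{definition}
\end{definitionbox}
This property can be decided from $\cZ$, because $M(\cZ)$ can be enumerated.

\paragraph{Example.}
Consider the binary vocabulary
\[
\cZ_8=\{0,\ 1,\ 00000,\ 1000,\ 010000,\ 00100,\ 00010,\ 00001\}.
\]
On text whose ones are far apart, it cuts blocks of length five, except that one
block is a symbol too short and another is a symbol too long. Reading $0$ permutes
the states $0,0^2,0^3,0^4,0^5$ cyclically. Reading $10^9$ exchanges $0$ and $0^5$
and fixes the other three. These two permutations generate the symmetric group on
five points. A finite semigroup that maps onto a group contains a group that maps
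onto it, so $\cZ_8$ is not solvable. The same calculation holds for its prefix
closure, which has twenty words and belongs to the class studied by
\citet{fesharaki}.

\begin{mainthmbox}
\begin{theorem}[Maximal separation]\label{thm:separation}
Let $\cZ$ be non-solvable. There are a constant $C$, a non-solvable finite group
$\bar G$, and stationary ergodic Markov sources $Y^{(n)}$ on $\cY$ of order
$O(n^7)$, such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] A shallow sequence of token-level predictors has
$\Ltok(\tilde q_n)\le C/n$.
\item[(b)] If a source-level predictor $q$ of depth $D$ and size $S$, with any
window, has
\[
L_Y(q)\le\log|\cY|-C/n,
\]
then products of $n$ elements of $\bar G$ are computed by a threshold circuit of
depth $D+C$ and size $(nS)^C$.
\end{enumerate}
In particular, unless $\TC=\NC$, every shallow sequence of source-level predictors
has $L_Y(q_n)>\log|\cY|-C/n$ for infinitely many $n$.
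\end{theorem}
\end{mainthmbox}
The proof is given in Appendices~\ref{app:source} and~\ref{app:separation}.

\paragraph{Proof idea.}
One hard product takes $n$ symbols to write and yields only $O(1)$ hard bits, which
is negligible per symbol. We therefore use these bits as a key. Each document begins
with a header whose token boundaries encode a matrix $K$ over a finite field. The
rest of the document lists random vectors $x$, each followed by the much longer
vector $Kx$. A token-level model reads $K$ from its input and multiplies. A
source-level model might try to parse the header, or to solve for $K$ from the
examples. We embed an arbitrary group product in each of these two tasks. A hybrid
argument shows that any gain over uniform guessing, however it is obtained,
computes the product through one of the two embeddings.

\paragraph{Implication for byte- and character-level models.}
The source-level model in Theorem~\ref{thm:separation} may see far more history
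than the Markov order. The proof even allows it to know its position in the
document. Hence neither missing context nor phase ambiguity causes the gap. The
bound applies to every architecture with a $\TC$ simulation, including the
state-space models analyzed by \citet{mps}.

A fixed BPE merge list cannot have this effect, as the next section shows. A merge
list that grows with $n$ can. It needs one reserved letter, so for bytes the gap is
$\log 255>7.99$ of the $8$ bits.

\begin{mainthmbox}
\begin{theorem}[Separation for BPE]\label{thm:bpe}
Let $|\cY|\ge3$ and $\epsilon>0$. There are BPE tokenizers with $O(n^5)$ merges and
tokens of length $O(\log n)$, and stationary ergodic Markov sources made of
independent documents of length $N=n^{O(1)}$, for which (a) and (b) of
Theorem~\ref{thm:separation} hold with $\bar G=A_5$ and with $\log(|\cY|-1)$ in
place of $\log|\cY|$.

If each document is read from its beginning, loss $O(1/n)$ is attained by a
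tokenized Transformer of width $O(N^\epsilon)$ with one attention layer, two heads
and a constant number of feed-forward layers. Part (b) holds in that setting too.
\end{theorem}
\end{mainthmbox}
The proof is in Appendix~\ref{app:bpe}.

\paragraph{From a sequence of sources to a single source.}
On any one stationary source, sufficiently large lookup tables approach the entropy
rate. What tokenization can change is the speed of approach. In the next theorem we
add an end-of-document symbol $\bot$ to both $\cY$ and $\cZ$.

\begin{mainthmbox}
\begin{theorem}[Separation of scaling laws]\label{thm:scaling}
Let $\cZ$ be non-solvable. There is a stationary ergodic source on
$\cY\cup\{\bot\}$, with entropy rate $\bar H$, that has the following properties.
\begin{enumerate}
\item[(a)] There are constants $D$ and $\gamma>0$ such that, for all large $S$, some
token-level predictor of depth $D$ and size $S$ has loss at most
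$\bar H+S^{-\gamma}$.
\item[(b)] Unless $\TC=\NC$, the same statement for source-level predictors is
false for every $D$ and every $\gamma>0$.
\end{enumerate}
\end{theorem}
\end{mainthmbox}
The source mixes documents of all sizes; see Appendix~\ref{app:scaling}.

\section{When Can a Tokenizer Be Removed?}
\label{sec:removal}
We now show that the cost of parsing is the only obstacle to a token-free model.
Running the tokenizer on the window does not by itself give a source-level
predictor. The window may start inside a token, the parser may never resynchronize,
and the last boundaries depend on symbols that have not arrived. The next theorem
handles these difficulties with a constant amount of extra depth.

\begin{mainthmbox}
\begin{theorem}[Removal]\label{thm:removal}
Let $\Pi$ be a greedy or BPE tokenizer with vocabulary $\cZ$, and let $W\ge\ell$.
Suppose that $\Pi$ is computed in depth $D_\Pi$ and size $S_\Pi$ on strings of
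length at most $W+\ell$. For every token-level predictor $\tilde q$ with window
$w$, depth $D$ and size $S$, there is a source-level predictor $q$ with window $W$,
depth $D+D_\Pi+O(1)$ and size $(SS_\Pi W|\cZ|)^{O(1)}$ such that, on every
stationary source,
\[
L_Y(q)\le\Ltok(\tilde q)+\frac{w\log|\cZ|+\ell\log|\cY|+\log\ell}{W}.
\]
\end{theorem}
\end{mainthmbox}
The opposite conversion never has to parse a long string, so it works for every
greedy vocabulary. In particular, the transferred predictors of \citet{fesharaki}
can be realized by Transformers whenever the original predictors can.

\begin{mainthmbox}
\begin{theorem}[Shallow predictor transfer]\label{thm:transfer}
Fix a greedy tokenizer. For every shallow source-level sequence $(q_n)$ there is a
shallow token-level sequence $(\tilde q_n)$ such that
$\Ltok(\tilde q_n)\le L_Y(q_n)+2/n$ for all $n\ge2$ and all stationary sources.
\end{theorem}
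\end{mainthmbox}
The proofs are in Appendices~\ref{app:removal} and~\ref{app:transfer}. We can now
determine the largest advantage of each greedy tokenizer.

\begin{definitionbox}
\begin{definition}[Tokenization gap]
For a sequence of stationary sources $(Y^{(n)})$ on $\cY$, let
\[
\Lsh_Y=\inf_{(q_n)}\limsup_{n\to\infty}L_Y(q_n),\qquad
\Lsh_Z=\inf_{(\tilde q_n)}\limsup_{n\to\infty}\Ltok(\tilde q_n),
\]
where the infima are over shallow sequences and the $n$th predictor is evaluated on
$Y^{(n)}$. The \emph{tokenization gap} $\Gap(\cZ)$ is the supremum of
$\Lsh_Y-\Lsh_Z$ over all such sequences of sources.
\end{definition}
\end{definitionbox}

\begin{mainthmbox}
\begin{theorem}[All or nothing]\label{thm:law}
For every greedy tokenizer,
\[
\Gap(\cZ)=
\begin{cases}
\log|\cY| & \text{if $\cZ$ is non-solvable and $\TC\ne\NC$},\\
0 & \text{otherwise}.
\end{cases}
\]
In the second case, $\Lsh_Y=\Lsh_Z$ for every sequence of sources. For every fixed
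BPE tokenizer, $\Lsh_Y\le\Lsh_Z$ for every sequence of sources.
\end{theorem}
\end{mainthmbox}

\begin{mainthmbox}
\begin{corollary}\label{cor:six}
Every vocabulary whose words have length at most five has gap zero. The vocabulary
$\cZ_8$, whose words have length at most six, has a gap of one bit per bit if and
only if $\TC\ne\NC$.
\end{corollary}
\end{mainthmbox}
Both are proved in Appendix~\ref{app:law}.

\paragraph{Interpretation.}
The statement that token-free Transformers can always match greedily tokenized
ones, at constant depth and polynomial size, is equivalent to $\TC=\NC$. When a
tokenizer does help, it acts as additional depth. By
Theorem~\ref{thm:separation}(b), matching it can require as much depth as
multiplying in a non-solvable group, up to an additive constant. By
Theorem~\ref{thm:removal}, extra depth $O(\log n/\log\log n)$ always suffices,
because a lookup table can multiply $\log n$ elements of $M(\cZ)$ at a time.

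\section{Open Questions and Limitations}
The lower bounds for shallow predictors are conditional on $\TC\ne\NC$. For fixed
greedy vocabularies, Theorem~\ref{thm:law} shows that this cannot be avoided. Our
results concern what a model can represent, and they ignore training and polynomial
differences in cost. A tokenizer with gap zero may still save a great deal of
computation.

The separating sources are artificial, and we make no claim that natural text has a
large gap. Their headers are long unbroken strings, so the constructions do not
apply to tokenizers that first split the text into short words. The merge lists in
Theorem~\ref{thm:bpe} are designed by hand. It is open whether a list learned by
frequency counts from a corpus of polynomial size can give a positive gap.

\section{Conclusion}
A tokenizer extends the context of a model, and it also performs a sequential
computation on the model's behalf. A longer window replaces the first effect.
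Assuming $\TC\ne\NC$, a constant number of layers replaces the second exactly when
the greedy vocabulary is solvable. For every other vocabulary, there are sources on
which the tokenizer makes the difference between nearly perfect prediction and
uniform guessing.

\newpage
\appendix
\section{Proof of Theorems}

\subsection{A source with a hidden key}
\label{app:source}
The three separations share one construction. It depends on the following fixed
data, and so may the implied constants.
\begin{itemize}
\item A finite perfect group $G$ with identity $e$, acting on a set $\Omega$ with
$|\Omega|\ge2$, and a point $\omega_0\in\Omega$. The action is \emph{primitive}: it
is transitive and preserves only the two trivial partitions.
\item A prime $p$ dividing $|\Omega|$, and a map $\chi:\Omega\to\F_p$ whose fibers
have equal size.
\item An alphabet $\cA$ with $\{0,1\}\subseteq\cA\subseteq\cY$, and an integer
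$\tau\ge5$.
\end{itemize}
The image $\bar G$ of $G$ among the permutations of $\Omega$ is nontrivial and
perfect, hence non-solvable. The \emph{word problem of length $n$} is to find the
permutation of $\Omega$ induced by $a_1\cdots a_n$, given $a_1,\dots,a_n\in G$. A
circuit for it also multiplies $n$ elements of $\bar G$, after each is lifted to
$G$. Put
\[
d=(n+1)|\Omega|-1,\qquad \kappa=n^3d,\qquad m=\kappa n,\qquad R=n^\tau,\qquad P=Rn^2.
\]

\paragraph{The key.}
Draw $g=(g_1,\dots,g_m)$ uniformly from $G^m$, and let $h_i=g_1\cdots g_i$. The key
is the matrix $K\in\F_p^{n^3\times d}$ whose entries, in a fixed order, are
$\chi(\omega_0h_{jn})$ for $j=1,\dots,\kappa$. Each application will specify a string
$\head(g)$ of fixed length $O(m\log n)$, computable from $g$ in constant depth.

\paragraph{The document.}
Draw $x_1,\dots,x_R$ independently and uniformly from $\F_p^d$. Let $\bin(x)$ write
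each coordinate of $x$ with $\lceil\log p\rceil$ bits. Define
$\rho:\F_p^{n^3}\to\cA^{n^2}$ by cutting its argument into groups of $n$ digits,
reading each group as an integer in base $p$, and reducing it modulo $|\cA|$. The
$i$th \emph{record} is $\bin(x_i)\,\rho(Kx_i)\,1$. The document is
\[
0^B1\quad\head(g)\quad\bin(x_1)\,\rho(Kx_1)\,1\quad\cdots\quad\bin(x_R)\,\rho(Kx_R)\,1,
\]
where $B$ is the length of the header plus the length of one record. We call the
$P$ symbols of the strings $\rho(Kx_i)$ the \emph{payload}. The other symbols number
$O(n^5\log n+Rn)$, so the document has length $N=P(1+O(1/n))$.

Let $Y^{(n)}$ be a two-sided concatenation of independent documents, shifted by a
uniform offset in $\{0,\dots,N-1\}$. This process is stationary and ergodic. Every
record ends in $1$, so the \emph{marker} $0^B1$ occurs only at the start of a
document. The last $2N$ symbols therefore determine the current offset and contain
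the part of the current document seen so far. Hence $Y^{(n)}$ is Markov of order
$2N$.

\begin{lemma}[The payload is pseudorandom]\label{lem:prg}
Suppose that a threshold circuit of depth $D$ and size $S$ distinguishes, with
advantage $\delta$, between
\[
\bigl(g,\,(x_i,Kx_i)_{i\le R}\bigr)\qquad\text{and}\qquad
\bigl(g,\,(x_i,v_i)_{i\le R}\bigr),
\]
where the $v_i\in\F_p^{n^3}$ are independent and uniform. Then the word problem of
length $n$ has a threshold circuit of depth $D+O(1)$ and size $(nS/\delta)^{O(1)}$.
\end{lemma}

\begin{proof}
We pass from the first distribution to the second in $\kappa+n^3$ steps. First, for
$j=\kappa,\dots,1$, replace the $j$th entry of $K$ by an independent uniform element
of $\F_p$. Then, for each row $k$ of $K$ in turn, replace the $R$ values
$\langle k,x_i\rangle$ by independent uniform elements. Some step changes the
acceptance probability by at least $\delta'=\delta/(\kappa+n^3)$. Let
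$a_1,\dots,a_n$ be an arbitrary input, and put $a=a_1\cdots a_n$.

\emph{Case 1: the step replaces entry $j$.}
For $\alpha\in\Omega$, let $f(\alpha)$ be the acceptance probability when the entries
before $j$ have their original values, entry $j$ is $\chi(\alpha h_{jn})$, and the
later entries are uniform. Before the step, the acceptance probability is
$f(\omega_0)$. After the step it is the mean of $f$, because for uniform $\alpha$ the
element $\chi(\alpha h_{jn})$ is uniform and independent of $g$. So the values of $f$
span an interval of length at least $\delta'$. Consequently there is a nonempty
proper subset $\Omega_1\subset\Omega$ such that every value of $f$ on $\Omega_1$
exceeds every other value by at least $\delta'/|\Omega|$.

Let $a'_1,\dots,a'_m$ equal $a_1,\dots,a_n$ in positions $(j-1)n+1,\dots,jn$, and
equal $e$ elsewhere. Put $r_0=e$, draw $r_1,\dots,r_m$ uniformly from $G$, and set
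$g_i=r_{i-1}^{-1}a'_ir_i$. Then $g$ is uniform, and
\[
h_{j'n}=r_{j'n}\quad(j'<j),\qquad h_{jn}=a\,r_{jn}.
\]
Thus we know the original entries before $j$ without computing any long product.
Given $\beta\in\Omega$, use
\[
\chi(\beta r_{jn})=\chi(\beta a^{-1}h_{jn})
\]
as entry $j$. Draw the later entries and the $x_i$, compute the vectors $Kx_i$, and
run the circuit. This adds constant depth, and the acceptance probability is exactly
$f(\beta a^{-1})$. Independent repetitions therefore decide whether
$\beta a^{-1}\in\Omega_1$. With $t^{-1}a_1$ in place of $a_1$, they decide whether
$\beta a^{-1}t\in\Omega_1$, for any $t\in G$.

Call $\alpha$ and $\alpha'$ equivalent if
$\alpha t\in\Omega_1\Leftrightarrow\alpha't\in\Omega_1$ for all $t\in G$. This
relation is $G$-invariant and has more than one class. By primitivity it is
equality. Hence the answers determine $\beta a^{-1}$ for every $\beta$, which solves
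the word problem.

\emph{Case 2: the step replaces the values of a row $k$.}
At this stage the rows of $K$ are uniform and independent of one another and of $g$.
Given the $x_i$, we can generate all the other data in constant depth from fresh
randomness. We can therefore distinguish, with advantage $\delta'$, between $R$
samples $(x_i,\langle k,x_i\rangle)$ with a common uniform $k$, and $R$ independent
uniform vectors of $\F_p^{d+1}$.

Fix $\alpha,\beta\in\Omega$. Index the $d+1$ coordinates by
$\{0,\dots,n\}\times\Omega$, with unit vectors $\mathbf e_{i,\omega}$. Let $V$ be
spanned by
\[
\mathbf e_{i-1,\omega}-\mathbf e_{i,\omega a_i}\ \ (1\le i\le n,\ \omega\in\Omega),
\qquad \mathbf e_{0,\omega}\ \ (\omega\ne\alpha),\qquad \mathbf e_{n,\beta}.
\]
The first family links the coordinates into $|\Omega|$ disjoint paths. A vector is
orthogonal to the first two families exactly when it is a multiple of the indicator
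$\psi$ of the path from $(0,\alpha)$ to $(n,\alpha a)$. If $\alpha a=\beta$, it
follows that $V=\F_p^{d+1}$. Otherwise $V=\psi^\perp$. Write a vector as $(x,y)$,
where $y$ is its coordinate $(0,\alpha)$. Since $\psi_{0,\alpha}=1$, we have
$\psi^\perp=\{(x,\langle k_0,x\rangle):x\in\F_p^d\}$ for some $k_0$.

A uniformly random linear combination of the spanning vectors is uniform on $V$ and
is computed in constant depth. Draw $R$ such vectors $(x_i,y_i)$ and one uniform
$k_1\in\F_p^d$, and form the pairs $(x_i,y_i+\langle k_1,x_i\rangle)$. If
$\alpha a=\beta$, these pairs are independent and uniform. Otherwise they are samples
with the uniform row $k=k_0+k_1$. Independent repetitions of the distinguisher
therefore decide whether $\alpha a=\beta$.

In both cases we make $O(1)$ decisions, each of which compares an acceptance
probability with a hard-wired threshold at distance at least $\delta'/(2|\Omega|)$.
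Run $O(n/\delta'^2)$ repetitions in parallel and count the acceptances. By
Hoeffding's inequality, the total error probability on each input is below
$|G|^{-n}$. Some choice of the random values is then correct on all $|G|^n$ inputs,
and we hard-wire it.
\end{proof}

\begin{lemma}[Low loss solves the word problem]\label{lem:loss}
Let $n$ be large, and let a document be preceded by a random history independent of
it. Let $\Lambda$ be the total log-loss, on the payload, of a source-level predictor
of depth $D$ and size $S$. A different predictor may be used at each offset. If
\[
\E\Lambda\le P(\log|\cA|-2/n),
\]
then the word problem of length $n$ has a threshold circuit of depth $D+O(1)$ and
size $(nS)^{O(1)}$. For a suitable constant $C$, the hypothesis holds whenever the
expected loss per symbol of the document is at most $\log|\cA|-C/n$.
\end{lemma}

\begin{proof}
Given a sample from either distribution in Lemma~\ref{lem:prg}, write the
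corresponding document after the history, and accept if
$\Lambda\le P(\log|\cA|-1/n)$. The predictor is run at all payload positions in
parallel. After clearing denominators, the test compares two iterated products of
integers. It therefore has depth $D+O(1)$ and size $(nS)^{O(1)}$.

Under the first distribution, Markov's inequality bounds the rejection probability
by
\[
\frac{\log|\cA|-2/n}{\log|\cA|-1/n}\le1-\frac1{n\log|\cA|}.
\]
Under the second, condition on the history and on all symbols outside the payload.
The sum of $2^{-\Lambda}$ over all payloads in $\cA^P$ is at most $1$, as one sees by
summing over the payload symbols from last to first. So at most $|\cA|^P2^{-P/n}$
payloads are accepted. The payload symbols are now independent, and each payload has
probability at most $(|\cA|^{-1}+p^{-n})^P\le2|\cA|^{-P}$. The acceptance probability
is thus at most $2^{1-P/n}$.

The advantage is at least $1/(2n\log|\cA|)$. Fix a history that preserves it and
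apply Lemma~\ref{lem:prg}. The last claim holds because losses are nonnegative and
$N=P(1+O(1/n))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}
\label{app:separation}
Write $s\cdot u$ for the state reached from $s$ by reading $u$. Count position $0$ as
a token boundary. Induction on $t$ gives the following description of the state.
\begin{quote}
$(\ast)$ After reading the first $t$ symbols of a text $y$ from the empty state, the
parser is in state $y_{i+1}^t$, where $i$ is the first boundary of $\Pi_\cZ(y)$ with
$i>t-\ell$.
\end{quote}
A stationary source has no control over the state in which the parser enters a
document. The next lemma lets us steer it.

\begin{lemma}[Forcing a boundary]\label{lem:boundary}
For every string $s$ there is a string $v$ such that, for every $y$, the parse
$\Pi_\cZ(svy)$ has a boundary at $|sv|$.
\end{lemma}

\begin{proof}
Consider all tokens that end after position $|s|$ in the parse of some string $sx$.
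Choose a longest one, say $z$ in the parse of $sx$, and let $sv$ be the prefix of
$sx$ that ends with it. Suppose that the parses of $svy$ and $sx$ first differ at $z$
or at an earlier token. The token used for $sx$ lies inside $sv$, so it is also
available for $svy$. The token chosen for $svy$ is therefore longer. It must extend
beyond $sv$, since otherwise it would have been chosen for $sx$. It thus starts no
later than $z$ and ends later, contrary to the choice of $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
\emph{The group.}
Take a non-solvable group in $M(\cZ)$, and let $G$ be the last term of its derived
series. Then $G$ is nontrivial and perfect. Let $e$ be its identity. The group $G$
permutes the image of $e$, and it does so faithfully because $a=ea$ for $a\in G$. So
some state $s_0$ in this image has an orbit with at least two points. Let $\Omega$ be
a $G$-invariant partition of the orbit with as few classes as possible, subject to
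having at least two. Then $G$ acts primitively on $\Omega$. Let $\omega_0$ be the
class of $s_0$, and take $\cA=\cY$ and $\tau=5$.

\emph{Words of equal length.}
For each $a\in G$ choose a word $v_a$ that induces it. We may take $v_e$ of length
$\lambda\ge\ell$, by using a power of some $v_a$ with $a\ne e$. With $t=\lambda|G|$,
the word $v_a^{t-1}v_b^{t-1}v_av_b$ induces the commutator $a^{-1}b^{-1}ab$, and its
length is a multiple of $\lambda$. Every element of $G$ is a product of commutators.
Padding with copies of $v_e$, we obtain words $u_a$, $a\in G$, of one common length,
such that $u_a$ induces $a$.

\emph{The header.}
The state $s_0$ can be reached from every state $s$. Indeed, the empty state moves to
$s$ on reading the string $s$. With $v$ from Lemma~\ref{lem:boundary}, property
$(\ast)$ and $|v_e|\ge\ell$ give $s\cdot vs_0v_e=s_0\cdot v_e=s_0$. List all states
as $s_1,\dots,s_J$. Choose words $c_1,\dots,c_J$ in turn so that
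\[
s_j\cdot c_1u_e\,c_2u_e\cdots c_{j-1}u_e\,c_j=s_0 .
\]
Define
\[
U=u_{g_1}\cdots u_{g_m}\,u_{g_m^{-1}}\cdots u_{g_1^{-1}},\qquad
\head(g)=c_1U\,c_2U\cdots c_JU .
\]
The word $U$ induces $e$, as $u_e$ does. Whatever its state at the start of the
header, the parser therefore enters at least one copy of $U$ in state $s_0$. In any
such copy, its state after $u_{g_1}\cdots u_{g_i}$ is $s_0h_i$, which lies in the
class $\omega_0h_i$.

The source $Y^{(n)}$ is now defined, and its order is $2N=O(n^7)$. Part (b) is
Lemma~\ref{lem:loss}. The final assertion of the theorem follows from the
$\NC$-completeness of multiplication in $\bar G$.

\emph{The token-level predictor.}
Use a window of $2N$ tokens. Prefix sums of their lengths give the spelled text and
its boundaries in constant depth. A marker in this text gives the current offset. If
the next $\ell$ symbols are not all in the payload, predict uniformly on $\cZ$.

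Otherwise the current header lies in the window. By $(\ast)$, the parser state at
each of its positions can be read from the boundaries. Select a copy of $U$ that was
entered in state $s_0$, and read off the classes $\omega_0h_{jn}$. This gives $K$.
Read $x_i$ from the current record and compute $\rho(Kx_i)$. This gives the next
$\ell$ symbols and hence the next token. Give that token weight $n$, and every other
token weight $1$. All these steps have constant depth.

A token predicted in this way costs $O(1/n)$ bits. Any other token costs $\log|\cZ|$
bits, and at most $N-P+\ell R=O(N/n)$ such tokens start in each document. This proves
(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bpe}}
\label{app:bpe}
\begin{proof}
Let $G=A_5$ act on $\Omega=\{0,1,2,3,4\}$, with $\omega_0=0$. Reserve a letter
$\#\notin\{0,1\}$ and put $\cA=\cY\setminus\{\#\}$. For $1\le i\le m+1$ and $a\in G$,
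choose distinct \emph{stamps} $\sigma_{i,a}\in\#\{0,1\}^b$, where
$b=\lceil\log(60(m+1))\rceil$. Let
\[
\head(g)=\sigma_{1,g_1}0^4\;\sigma_{2,g_2}0^4\cdots\sigma_{m,g_m}0^4\;\sigma_{m+1,e}.
\]
The merge list begins with the pairs $(\#v,0)$ and $(\#v,1)$ for all binary $v$ with
$|v|<b$, in order of increasing $|v|$. These merges turn each stamp into one token.
Then, for $i=1,\dots,m+1$ in turn and for each $a\in G$, the list contains:
\begin{enumerate}
\item the pairs $(0,\ 0^j\sigma_{i,a})$ for $j=0,1,2,3$, in this order;
\item if $i\le m$, the pairs $(0^\alpha\sigma_{i,a}0^j,\ 0)$ for $\alpha\in\Omega$ and
$0\le j<4-\alpha a$, in order of increasing $j$. Here $\alpha a\in\Omega$ is the image
of $\alpha$ under $a$.
\end{enumerate}
There are $O(m)=O(n^5)$ merges, and all tokens have length $O(\log n)$.

Put $\alpha_0=0$ and $\alpha_i=\omega_0h_i$. We claim that exactly $\alpha_{i-1}$
unmerged zeros stand immediately before the $i$th stamp when its turn comes. This
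holds for $i=1$ because the marker ends in $1$. If it holds for some $i\le m$, the
merges of the first kind absorb these zeros. Those of the second kind absorb
$4-\alpha_{i-1}g_i$ zeros on the right and leave $\alpha_i$. This proves the claim.

So the header becomes exactly $m+1$ tokens, and token number $i+1$ begins with
$0^{\alpha_i}\#$. Every symbol outside the header remains a single token, because
each merge involves a $\#$. Each entry of $K$ is thus a function of one token.

On the payload, the predictor computes the next symbol from $K$ and $x_i$, gives it
weight $n|\cZ|$, and gives every other token weight $1$. Elsewhere it gives weight
$|\cZ|$ to each single letter and weight $1$ to each other token. The loss per
document is $O(P/n)+O(m\log n)+O(N-P)=O(N/n)$. As before, a window of $2N$ tokens
reveals the offset, which proves (a). Lemma~\ref{lem:loss} gives (b), also when
documents are read from their beginning.

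It remains to describe the small Transformer. When the document is read from its
beginning, the role of every token position is fixed. The position embedding can
therefore hold this role, the record number as a scalar (zero before the first
record), and the offset within the record as a one-hot vector. The embedding of
header token number $jn+1$ holds the one-hot vector of $(j,\alpha_{jn})$. A
feed-forward layer forms the one-hot vector of (offset, symbol) at each position of a
field $\bin(x_i)$.

The first head averages over the $\kappa$ key tokens, using score $0$ on them and
$-\xi$ elsewhere. The second averages over the field $\bin(x_i)$ of the current
record. Its score from a position in record $i$ to a visible position in record
$i'\le i$ is $-\xi(i-i')$, reduced by a further $\xi$ outside the $\bin$ fields. Both
scores are bilinear in position embeddings that include a constant coordinate. For a
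suitable $\xi=O(\log N)$, the unwanted positions have total weight below $N^{-2}$.
Rescaling and rounding by ReLUs then recovers $K$ and $x_i$ exactly.

Feed-forward layers compute the prediction from $K$, $x_i$, the role and the offset.
All widths are $O(n^{C_0})$, with an exponent $C_0$ that does not depend on $\tau$.
Since $N\ge n^\tau$, it suffices to choose $\tau\ge C_0/\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:scaling}}
\label{app:scaling}
\begin{proof}
A document of \emph{scale} $n$ is the document of Appendix~\ref{app:separation}
followed by $\bot$. Let $N_n$ be its length. Fix a large $n_0$. Draw documents
independently, choosing scale $n\ge n_0$ with probability proportional to
$1/(n^2N_n)$. The mean length is finite, so their concatenation has a stationary
ergodic version. In it, a given position lies in a document of scale $n$ with
probability $\phi_n=\Theta(n^{-2})$. Let $q^*$ be the law of the next symbol given the
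whole past. It depends only on the string $u$ that follows the last $\bot$, and its
loss is $\bar H$.

\emph{Part (a).}
Define a source-level predictor $q_n$ with window $N_n$ as follows. Suppose the window
contains $\bot$, and $u$ is a prefix of a possible document of scale at most $n$. Then
$q_n$ outputs the mixture of $q^*(\cdot\mid u)$ with the uniform law, with weight
$1/n$ on the latter, rounded to within a factor $1\pm1/n$. In all other cases it
outputs the uniform law. These other cases occur only in documents of scale greater
than $n$, so
\[
L_Y(q_n)\le\bar H+O(1/n)+\log(|\cY|+1)\sum_{n'>n}\phi_{n'}=\bar H+O(1/n).
\]

Given the key of the current document, $q_n$ is computable in constant depth. Inside
the marker, $q^*$ depends only on $|u|$ and can be tabulated. The length of the marker
identifies the scale. After the marker there are two kinds of positions. Some belong
to the first occurrence of a factor $u_{g_i}$, or to a coordinate of some $x_i$. At
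these, the law depends only on the offset and on $O(1)$ preceding symbols. At all
others, the symbol is fixed, or is determined by an earlier factor $u_{g_i}$, or is
computed from $K$ and the current $x_i$. Checking these rules at all positions in
parallel also decides whether $u$ is a possible prefix. The key is needed only from
the first payload position onward.

Now apply the construction of Appendix~\ref{app:transfer} to $q_n$. It evaluates $q_n$
only on the spelled token history extended by fewer than $2\ell$ symbols. For large
$n_0$, the field $\bin(x_1)$ is longer than $2\ell$. So whenever one of these
evaluations needs a key, the whole header already lies in the token history. There
the key is read from the boundaries in constant depth, as in
Appendix~\ref{app:separation}. We obtain token-level predictors of constant depth and
size $n^{O(1)}$ with loss $\bar H+O(1/n)$. Taking $n$ to be a small power of $S$
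proves (a).

\emph{Part (b).}
Suppose that the statement holds at source level for some $D$ and $\gamma$. Taking
$S=n^{\lceil3/\gamma\rceil}$ gives, for every large $n$, a predictor $q$ with
\[
\E\bigl[\mathrm{KL}(q^*\,\|\,q)\bigr]=L_Y(q)-\bar H\le n^{-3}.
\]
The past determines whether the next position is a payload position of scale $n$. At
such a position $q^*$ is a point mass, so the divergence equals the log-loss of $q$.
Elsewhere the divergence is nonnegative. Hence $\phi_n\E\Lambda/N_n\le n^{-3}$, where
$\Lambda$ is the payload loss on a document of scale $n$ preceded by independent
documents. Thus $\E\Lambda=O(P/n)$. Lemma~\ref{lem:loss} now gives circuits of
constant depth and polynomial size for the word problem at all large lengths, so
$\TC=\NC$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:removal}}
\label{app:removal}
\begin{proof}
Call a token sequence $\mathbf z$ \emph{canonical} if
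$\Pi(\Gamma(\mathbf z))=\mathbf z$. Every run of consecutive tokens in a parse is
canonical. For greedy parsing, each token of the run is still the longest match after
the surrounding text is deleted. For BPE, no merge crosses either end of the run, so
the same merges take place inside it.

Let $\mu$ be the law of the token sequence whose first $w$ tokens are uniform and
whose later tokens are drawn from $\tilde q$. For a string $y$, take the shortest
initial segment of this sequence that spells at least $|y|$ symbols. Let $\nu(y)$ be
the probability that this segment is canonical and spells a string beginning with
$y$. For empty $y$ this probability is $1$. The events for the strings $ya$,
$a\in\cY$, are disjoint and are contained in the event for $y$. Hence
$\sum_a\nu(ya)\le\nu(y)$. Also $\nu(y)\ge\mu(\Pi(y))>0$. Splitting off the last token
of the segment gives, for nonempty $y$,
\begin{equation}\label{eq:nu}
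\nu(y)=\sum_{t,z}\mu\bigl(\Pi(y_1^tz)\bigr).
\end{equation}
The sum is over the pairs $0\le t<|y|$ and $z\in\cZ$ for which $y_{t+1}^{|y|}$ is a
prefix of $z$ and the last token of $\Pi(y_1^tz)$ is $z$.

The position of the first boundary in the window is unknown, so we average over it:
\[
Q(y)=\frac1\ell\sum_{i=0}^{\ell-1}|\cY|^{-\min(i,|y|)}\,\nu\bigl(y_{i+1}^{|y|}\bigr).
\]
Again $Q$ equals $1$ on the empty string, and $\sum_aQ(ya)\le Q(y)$. Define
\[
q(a\mid y_{-W}^{-1})=\frac1W\sum_{j=0}^{W-1}
\frac{Q(y_{-j}^{-1}a)}{\sum_{a'}Q(y_{-j}^{-1}a')}.
\]
By convexity of $-\log$ and by stationarity,
\[
L_Y(q)\le\frac1W\sum_{j=0}^{W-1}\E\left[-\log\frac{Q(Y_1^{j+1})}{Q(Y_1^j)}\right]
=\frac1W\,\E\bigl[-\log Q(Y_1^W)\bigr].
\]

Cut $Y_1Y_2\cdots$ into blocks of length $W$, and consider one block $y$. The first
token that starts in $y$ is preceded by $i<\ell$ symbols of the block. The tokens that
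start in $y$ form a canonical sequence $\mathbf z$. This sequence covers $y_{i+1}^W$,
and no shorter initial segment of it does. So $\nu(y_{i+1}^W)\ge\mu(\mathbf z)$, and
\[
-\log Q(y)\le\log\ell+\ell\log|\cY|+w\log|\cZ|
+\!\!\sum_{\substack{j>w\\ Z_j\text{ starts in }y}}\!\!
-\log\tilde q(Z_j\mid Z_{j-w}^{j-1}).
\]
All blocks have the same law. Taking expectations and averaging over blocks gives the
stated bound.

To compute $q$, apply $\Pi$ in parallel to the polynomially many strings that arise
in~\eqref{eq:nu}. Then apply $\tilde q$ in parallel to all windows of the results.
What remains is a bounded number of rounds of iterated sums, iterated products and
quotients of rational numbers. These are done exactly in constant depth, and clearing
denominators gives positive integer weights.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}
\begin{proof}
We follow the telescoping argument of \citet[Theorem~4.1]{fesharaki}, with $\ell$
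symbols of lookahead in place of one. Let $q=q_n$ have window $W$. Write $q(v\mid u)$
for the probability that $q$ assigns, symbol by symbol, to the string $v$ after the
history $u$. Let $\mathbf z$ consist of at least $W+\ell$ tokens. Call $v\in\cY^\ell$
\emph{admissible} for $\mathbf z$ if each of the last $\ell$ tokens of $\mathbf z$ is
the longest word of $\cZ$ starting at its position in $\Gamma(\mathbf z)v$. Put
\[
r(\mathbf z)=\sum_{v\text{ admissible}}q(v\mid\Gamma(\mathbf z)),\qquad
\tilde q(z\mid\mathbf z)=q(z\mid\Gamma(\mathbf z))\,\frac{r(\mathbf zz)}{r(\mathbf z)}.
\]
If $r(\mathbf z)=0$, let $\tilde q$ be uniform. Both $r$ and $\tilde q$ depend only on
the last $W+\ell$ tokens.

Suppose that $r(\mathbf z)>0$, and continue $\Gamma(\mathbf z)$ at random according to
$q$. The event that the continuation starts with an admissible string has probability
$r(\mathbf z)$. Partition it according to the longest word $z\in\cZ$ that begins the
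continuation. The part belonging to $z$ has probability
$q(z\mid\Gamma(\mathbf z))\,r(\mathbf zz)$. Indeed, admissibility for $\mathbf zz$
omits only the condition on the $\ell$th last token of $\mathbf z$. That token starts
at least $\ell$ symbols before the end of $\Gamma(\mathbf z)$, so its condition does
not involve the continuation, and it holds because $r(\mathbf z)>0$. Thus $\tilde q$
is a probability distribution.

Along a true parse, the true continuation is admissible. So $r$ stays between
$(\min q)^\ell>0$ and $1$, and its ratios telescope. The cumulative losses of
$\tilde q$ and $q$ then differ by an amount that is bounded independently of the
length of the text. Hence $\Ltok(\tilde q)=L_Y(q)$. Mixing in the uniform law with
weight $1/n$ makes all probabilities positive, and costs at most
$\log\frac n{n-1}\le2/n$ per token.

Finally, $\tilde q$ is computed by spelling the window, evaluating $q$ after each of
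the $O(1)$ extensions by fewer than $2\ell$ symbols, and doing rational arithmetic.
This adds constant depth and polynomial size.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:six}}
\label{app:law}
\begin{proof}[Proof of Theorem~\ref{thm:law}]
Theorem~\ref{thm:transfer} and the uniform predictor give
$0\le\Lsh_Z\le\Lsh_Y\le\log|\cY|$. If $\cZ$ is non-solvable and $\TC\ne\NC$, the
sources of Theorem~\ref{thm:separation} have $\Lsh_Z=0$ and $\Lsh_Y=\log|\cY|$.

Otherwise, products in $M(\cZ)$ are computable in $\TC$. We can then find the parser
states after all prefixes in parallel. These states give the emitted tokens and the
final buffer, which is parsed by a table. Counting places the tokens in consecutive
positions. Thus $\Pi_\cZ$ is computed in constant depth. Theorem~\ref{thm:removal}
with $W=n(w+\ell)$ gives $\Lsh_Y\le\Lsh_Z$.

A fixed BPE tokenizer makes a constant number of passes. A pass for a pair of distinct
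tokens merges all occurrences of the pair. A pass for a pair of equal tokens needs
only the parity of each position within its run. Each pass has constant depth, so
Theorem~\ref{thm:removal} applies in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:six}]
The claim about $\cZ_8$ follows from the example in Section~\ref{sec:separation}. Now
let $\ell\le5$, and suppose that $M(\cZ)$ contains a non-solvable group $G$. As in
Appendix~\ref{app:separation}, $G$ acts faithfully on the image $I$ of its identity,
and this identity is induced by a word of length at least $\ell$. All states in $I$
are suffixes of that word and are shorter than $\ell$, so $|I|\le\ell$. Permutation
groups on at most four points are solvable. Hence $|I|=\ell=5$, and $I$ contains one
state of each length $0,\dots,4$.

A word that induces an element of $G$ is injective on $I$, and so is each of its
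prefixes. While it is read, the five states therefore remain distinct suffixes of one
string. Each symbol raises the lengths $0,1,2,3$ by one, so it must send the length
$4$ to $0$. Every element of $G$ thus rotates the five lengths. So $G$ is cyclic, which
is a contradiction.
\end{proof}

\end{document}
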